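# Knowledge and Change in SDSI's Linked Local Name Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and van der Meyden's Logic of Local Name Containment describes what SDSI names denote once the certificates are fixed. We add operators for what designated principals know and for what can happen as certificates are issued and withdrawn. There are finitely many local names and infinitely many keys. Finitely many certificates may be arbitrary. All others follow a finite set of patterns, called the *format*, and any key may issue them.

We prove a dichotomy for *tame* formulas, which include all nestings of individual knowledge and change when principals may forget the certificates they receive. If the format is recursive only in the last position of its patterns, then validity and model checking are complete for alternating exponential time with polynomially many alternations. For every other format, the valid tame formulas are not recursively enumerable. Tameness cannot be dropped: even without linked certificates, distributed knowledge or perfect recall inside a knowledge operator leads to undecidability.

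## 1 Introduction

In SDSI, the security infrastructure of Rivest and Lampson [RL96], every key has its own name space and defines its names by signing certificates. A hospital may bind `access` to the expression `partner's doctor`. The meaning of `access` then depends on keys that the hospital may never have heard of, on certificates it has not seen, and on certificates that have not yet been issued.

Halpern and van der Meyden [HvdM01] gave such names a semantics and a logic, LLNC, that matches SDSI's name resolution exactly. They observed that a principal holds only some of the certificates, and proposed extending the logic to the knowledge of principals. Li, Mitchell, and Winsborough [LMW05] took up the dependence on the future. They showed how to decide whether one name will contain another, whatever the untrusted keys do.

That question quantifies over sets of certificates once. Many others need several quantifiers. Whatever the untrusted keys do, can a violated constraint be restored? Can the present certificates be extended to a policy that stays safe and still lets somebody in? Does one principal know that another will never learn a certain fact? Each quantifier ranges over finite graphs of unbounded size, so these look like second-order questions about graphs.

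We determine for which kinds of certificates they are decidable. Throughout, the set of local names is finite, and knowledge is ascribed only to finitely many designated keys. Our results are as follows.

- For tame formulas and infinitely many keys, every format is either decidable, with the same exact complexity, or has no recursive axiomatization. The decidable formats are the *ranked* ones, which can be recognized by inspection. They allow arbitrary delegation between names, inheritance rules such as `viewer` $\mapsto$ `parent's viewer`, and all nonrecursive linking. The finite policy under analysis need not follow the format.
- For ranked formats and tame formulas, there is a computable bound on the number of new keys that any quantifier needs. For a fixed format the bound is exponential.
- For a fixed ranked system and a fixed tame formula, truth is a Boolean combination of NP properties of the certificates, however deeply the operators are nested.
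- There are two ways to violate tameness, and each leads to undecidability with two designated principals.

The positive results come from a feature of open systems: nobody can stop a stranger from issuing another certificate. We use it to show that every state can be rounded up, without changing the truth of a tame formula, to one in which the keys fall into boundedly many interchangeable classes.

Section 2 reviews SDSI and earlier work. Section 3 defines the logic and states the dichotomy. Sections 4 and 5 treat ranked and unranked formats, Section 6 treats formulas that are not tame, and Section 7 concludes. The proofs are in the appendix.

## 2 SDSI's Name Spaces and Their Analysis

### 2.1 Names and Certificates

Let $\mathbb K$ be a countable set of keys and $N$ a finite set of local names. We take $\mathbb K$ to be infinite unless we say otherwise. We write $p.n$ for "$p$'s $n$". *Expressions* are given by

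$$p ::= k \mid p.n \mid p.k \mid p\cap p \qquad (k\in\mathbb K,\ n\in N).$$

For a word $\sigma=n_1\cdots n_j$, we abbreviate $p.n_1.\cdots.n_j$ to $p.\sigma$. For the empty word, $p.\varepsilon=p$. As in [HvdM03], expressions start with a key and global names are omitted. Intersection is included in order to cover the language $RT_0$ analyzed in [LMW05].

A *local name assignment* is a function $l:\mathbb K\times N\to 2^{\mathbb K}$. It interprets expressions as sets of keys:

- $[\![k]\!]_l=\{k\}$;
- $[\![p.n]\!]_l=\bigcup_{x\in[\![p]\!]_l}l(x,n)$;
- $[\![p.k]\!]_l$ is $\{k\}$ if $[\![p]\!]_l\neq\emptyset$, and is empty otherwise;
- $[\![p\cap q]\!]_l=[\![p]\!]_l\cap[\![q]\!]_l$.

A *certificate* $x:n\mapsto p$ is issued by the key $x$ for the name $n$. It is a *key binding* if $p$ is a key. A *world* is a finite set $w$ of certificates. An assignment $l$ is *consistent* with $w$ if $l(x,n)\supseteq[\![p]\!]_l$ for every $x:n\mapsto p$ in $w$.

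There is a least consistent assignment $l_w$, obtained by applying the certificates repeatedly, starting from the empty assignment. This is Theorem 3.1 of [HvdM01], and intersection does not affect the argument. We write $[\![p]\!]_w$ for the value of $p$ under $l_w$. It is computable in polynomial time and monotone in $w$.

### 2.2 Earlier Work

Jha and Reps [JR04] check temporal properties of the certificate chains in one world. In *containment analysis* [LMW05], finitely many names are protected against growing or shrinking, and one asks whether a containment holds in every reachable world. This is PSPACE-complete for SDSI. Sistla and Zhou [SZ08] showed that it is EXPTIME-complete for $RT_0$, and gave algorithms for fragments of a temporal logic of SPKI/SDSI policies. Etalle and Winsborough [EW05] monitor containments as a policy changes. We know of no earlier decision procedure for arbitrarily nested knowledge and change in this setting.

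Our proofs use several known ideas. Lemma 4.1 is a filtration in the sense of modal logic, and [LMW05] similarly merge keys to bound a single counterexample. Bonatti, Lutz, and Wolter [BLW09] combine filtration with counting to decide circumscription in description logics whose roles may vary. The step added here is Theorem 4.2, which carries a filtration through any number of alternations, although the relations chosen at one level constrain those at the next.

Theorem 4.7 parallels the connection between ontology-mediated queries and coloring problems [BCLW14]. Section 6 adapts the encoding of word problems by path equalities [Sch89]. That perfect recall makes logics of knowledge and time harder is familiar from [HV89].

## 3 A Logic of Knowledge and Change

### 3.1 Systems and States

A *format* is a finite set $\Delta$ of *patterns* $(n,\tau)$, where $n$ is a name and $\tau$ is a nonempty word. A *system* $(N,A,L,\Delta)$ consists of:

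- a finite set $N$ of names, and a format $\Delta$ over $N$;
- a finite nonempty set $A$ of *designated* keys;
- a finite set $L$ of arbitrary *listed* certificates, which mention only designated keys.

Let $\Delta^0=\Delta\cup\{(n,\varepsilon):n\in N\}$. A certificate is *generic* if it has the form

$$x:n\mapsto y.\tau\qquad\text{with }x,y\in\mathbb K\text{ and }(n,\tau)\in\Delta^0.$$

In particular, every key binding is generic. From now on, worlds contain only listed and generic certificates.

The format is *ranked* if there is a function $r:N\to\mathbb N$ such that every pattern $(n,m_1\cdots m_j)$ satisfies

$$r(m_i)<r(n)\ \text{ for } i<j,\qquad r(m_j)\le r(n).$$

For example, the set of all patterns of length one is ranked, and so is $\{(\mathtt{viewer},\mathtt{parent}\ \mathtt{viewer})\}$. The format $\{(\mathtt{friend},\mathtt{friend}\ \mathtt{friend})\}$ is not, although finitely many certificates of that shape may be listed in any system.

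A *state* $s$ consists of a world $w_s$ and, for each $a\in A$, a *view* $s_a\subseteq w_s$. The view is the set of certificates that $a$ holds. It must contain every certificate of $w_s$ issued by $a$.

### 3.2 Syntax

The atomic formulas are $p\mapsto q$, $\ a\ \mathit{cert}\ (n\mapsto p)$, and $|p|\ge j$. They may mention only designated keys, and $j$ is written in binary. The first two kinds come from LLNC.

Formulas are closed under $\neg$, $\wedge$, and two kinds of operator:

- *knowledge operators* $D_G$, for $G\subseteq A$;
- *change operators* $[R,S,H]$, for $R\subseteq A\times N$, $\ S\subseteq(A\times N)\cup\{*\}$, and $H\subseteq A$.

We write $K_a$ for $D_{\{a\}}$ and $\mathit{all}$ for $(A\times N)\cup\{*\}$. The formula $p\doteq q$ abbreviates $p\mapsto q\wedge q\mapsto p$. The formula $\mathit{empty}(p)$ abbreviates $\neg(p.a\mapsto a)$, for any $a\in A$.

### 3.3 Semantics

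Atomic formulas depend only on the world:

- $s\models p\mapsto q$ if $[\![p]\!]_{w_s}\supseteq[\![q]\!]_{w_s}$;
- $s\models a\ \mathit{cert}\ (n\mapsto p)$ if $a:n\mapsto p$ is in $w_s$;
- $s\models|p|\ge j$ if $[\![p]\!]_{w_s}$ has at least $j$ elements.

For an operator $M$, we have $s\models M\varphi$ if $\varphi$ holds at every *$M$-successor* of $s$.

A state $t$ is a $D_G$-successor of $s$ if $t_a=s_a$ for all $a\in G$. Thus $K_a$ is knowledge and $D_G$ is distributed knowledge, in the usual sense [FHMV95].

Say that a set *covers* $x:n\mapsto p$ if it contains $(x,n)$, or if it contains $*$ and $x\notin A$. A state $t$ is an $[R,S,H]$-successor of $s$ if

1. every certificate of $w_t$ covered by $R$ is in $w_s$;
2. every certificate of $w_s$ covered by $S$ is in $w_t$;
3. $s_a\subseteq t_a$ for all $a\in H$.

So nothing is issued for $R$, nothing is withdrawn for $S$, and the members of $H$ forget nothing. As in [LMW05], only finitely many names can be kept from growing.

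A formula is *valid* if it holds at every state. *Model checking* is the problem of deciding $s\models\varphi$, given the system, $s$, and $\varphi$. It includes validity, since $\varphi$ is valid iff $D_\emptyset\varphi$ holds at the empty state.

By monotonicity, $K_a(p\mapsto b)$ holds iff $b\in[\![p]\!]_{s_a}$. The simplest kind of knowledge is therefore name resolution on the certificates in hand, as in Section 4 of [HvdM01].

Containment analysis is model checking of $[R,S,\emptyset](p\mapsto q)$, with the given policy as $L$. The format costs nothing here: replacing each new certificate by key bindings that list its value leaves the least assignment unchanged.

For the questions of the introduction, write $\Box_R$ for $[R,\mathit{all},\emptyset]$ and $\Diamond_R$ for its dual. Let $\gamma$ be $a.\mathtt{staff}\mapsto a.\mathtt{access}$. The three questions are then

$$\Box_R\Diamond_{R'}\gamma,\qquad \Diamond_\emptyset\bigl(\Box_R\gamma\wedge\Diamond_R(|a.\mathtt{access}|\ge1)\bigr),\qquad K_a\Box_R\neg K_b\gamma .$$

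### 3.4 The Dichotomy

Say that $D_H$ and $[R,S,H]$ *keep* the members of $H$. A formula is *tame* if, whenever an operator $M$ occurs in the scope of $D_G$ with no operator in between, one of the following holds:

- $M$ keeps no member of $G$;
- $M=D_H$ for some $H\subseteq G$.

There is no condition on what occurs directly inside a change operator. Every formula built with the operators $K_a$ and $[R,S,\emptyset]$ is tame.

Let $\mathrm{AEXP_{pol}}$ be the class of problems decidable by an alternating Turing machine in exponential time with polynomially many alternations. It lies between NEXPTIME and EXPSPACE.

**Theorem 3.1.** *Fix a format $\Delta$, and consider all systems with that format, over infinitely many keys.*

*(a) If $\Delta$ is ranked, then validity and model checking for tame formulas are $\mathrm{AEXP_{pol}}$-complete.*

*(b) If $\Delta$ is not ranked, then validity for tame formulas is not recursively enumerable.*

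Part (a) follows from Corollary 4.5 and Proposition 4.6. Part (b) follows from Theorem 5.1.

## 4 Ranked Formats

In this section $\mathbb K$ may be finite or infinite. Fix a system with a ranked format, and a tame formula $\Phi$.

Let $\mathcal P$ be the set of subexpressions of the expressions in $\Phi$ and $L$. Let $\mathcal W$ be the least set of words that includes $N$ and contains $\tau\sigma$ whenever $n\sigma\in\mathcal W$ and $(n,\tau)\in\Delta^0$. These are the words that can remain to be resolved while generic certificates are applied to one name. The set $\mathcal W$ is closed under suffixes.

It is also finite. Take the ranks to be less than $|N|$, and let $d\ge1$ bound the length of the patterns. By induction, a letter $n$ in a word of $\mathcal W$ has at most $d(|N|-1-r(n))$ letters to its right. So every word has length at most $d|N|$.

Let $|\varphi|$ count the occurrences of atoms, connectives, and operators in $\varphi$. Let $T\ge1$ bound the numbers $j$ that occur in $\Phi$. Put

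$$B=|A|+1+2^{|\mathcal P||\mathcal W|+|A||\Delta^0|},\qquad \theta(\varphi)=T\cdot B^{|\varphi|^2}.$$

A partition $Q$ of $\mathbb K$ is *proper* if it has finitely many classes, at most one class is infinite, and each designated key forms a class by itself. The common refinement $Q\wedge Q'$ of two proper partitions is proper.

The *saturation* $v^Q$ of a set $v$ of certificates is obtained as follows. For each generic certificate $x:n\mapsto y.\tau$ in $v$, add $x':n\mapsto y'.\tau$ for all $x'$ in the class of $x$ and all $y'$ in the class of $y$. We obtain $s^Q$ by saturating the world and all the views of $s$.

**Lemma 4.1.** *Every state $s$ has a proper partition $P_s$, with at most $B$ classes, such that for every proper $Q$ refining $P_s$:*

*(a) $s^Q$ is a state, and designated keys have issued the same certificates in $s^Q$ as in $s$;*

*(b) $s$ and $s^Q$ agree on the atomic subformulas of $\Phi$.*

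The central result extends this to all subformulas.

**Theorem 4.2.** *For every subformula $\varphi$ of $\Phi$ and every state $s$, there is a proper partition $P(\varphi,s)$ that refines $P_s$ and has at most $B^{|\varphi|}$ classes, such that $s$ and $s^Q$ agree on $\varphi$ for every proper $Q$ refining $P(\varphi,s)$.*

It matters that the conclusion holds for every refinement. This lets us saturate a state and its successor by the same partition, so that the second remains a successor of the first.

Call $(s,Q)$ *uniform* if $Q$ is proper and $s^Q=s$. A uniform pair is described by the sizes of the classes and by its *quotient*, which is obtained by replacing each key in $s$ with its class.

Two uniform pairs, possibly over different sets of keys, are *$h$-similar* if there is a bijection between their classes such that:

- it fixes the designated keys and carries one quotient to the other;
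- corresponding classes either have the same size, or are both finite with at least $h$ elements.

**Proposition 4.3.** *For every subformula $\varphi$ of $\Phi$, the states of two $\theta(\varphi)$-similar pairs agree on $\varphi$.*

This bounds the number of keys that need to be considered.

**Theorem 4.4.** *Let $s$ be a state. Call a key new if it is undesignated and does not occur in $s$.*

*(a) Suppose that $\mathbb K$ is infinite and a subformula $M\psi$ of $\Phi$ fails at $s$. Then $\psi$ fails at an $M$-successor of $s$ in which at most $\theta(M\psi)$ new keys occur.*

*(b) The truth value of $\Phi$ at $s$ is the same for all finite sets $\mathbb K$ that have at least $\theta(\Phi)$ new keys.*

Applying (b) to $D_\emptyset\varphi$, we can decide whether a tame formula $\varphi$ is valid for every finite number of keys. Part (a) handles the infinite case.

**Corollary 4.5.** *Over infinitely many keys, model checking of tame formulas in systems with ranked formats is decidable in doubly exponential space. It is in $\mathrm{AEXP_{pol}}$ if the format is fixed, and also if all patterns have length one.*

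**Proof.** Evaluate the formula with an alternating machine. At each operator, choose a successor with at most $\theta(\Phi)$ new keys. By symmetry, it does not matter which new keys are used. There are at most $|L|+|\Delta^0|m^2$ certificates on $m$ keys, and atoms and the successor relations can be checked in polynomial time. So the machine makes at most $|\Phi|$ alternations and runs in time polynomial in $\theta(\Phi)$ and the input.

In general $|\mathcal W|$ is at most exponential, so $\theta(\Phi)$ is at most doubly exponential. In the two special cases $|\mathcal W|=|N|+O(1)$, so $\theta(\Phi)$ is exponential. ∎

Knowledge alone gives a matching lower bound.

**Proposition 4.6.** *For every format, validity over infinitely many keys is $\mathrm{AEXP_{pol}}$-hard, even for formulas whose only operators are $K_a$ and $K_b$ and whose atoms are containments without intersection.*

In applications the formula is usually small and the state is large. One might expect each further operator to add a level of the polynomial hierarchy. This does not happen.

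**Theorem 4.7.** *Fix a system with a ranked format, over infinitely many keys, and a tame formula. The set of states satisfying the formula is a Boolean combination of sets in NP. It can be coNP-complete when the formula has just one operator.*

Each of the NP tests colors the keys with a fixed number of colors and then consults a finite table.

## 5 Unranked Formats

Suppose that the format is not ranked. Then there are a name $n$ and a nonempty word $u$ such that, with the help of some fresh keys, any key can make its $n$ permanently contain another key's $n.u$. A chain of $j$ such commitments follows $u$ exactly $j$ times. This lets a formula compare the sizes of two sets. It also lets a formula fix a linear order that further certificates cannot alter undetected. Together these suffice to encode arithmetic.

**Theorem 5.1.** *If $\Delta$ is not ranked, then validity in systems with format $\Delta$, over infinitely many keys, is not recursively enumerable. This holds with one designated key, no listed certificates, and no knowledge operators.*

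## 6 Distributed Knowledge and Recall

A formula can fail to be tame in two ways. Directly inside $D_G$, it can use the distributed knowledge of a group that meets $G$ but is not contained in it. Or it can use a change under which some member of $G$ forgets nothing.

Both allow a formula to vary the rest of the state while inspecting a fixed view. The formula can then detect that a certificate is absent from that view, and saturation fails. Linked certificates play no part in this.

**Theorem 6.1.** *Let $A=\{a,b\}$ and $L=\Delta=\emptyset$, with infinitely many keys. Validity is not recursively enumerable for either of the following classes:*

*(a) formulas of depth two with the operators $K_a$, $K_b$, and $D_{\{a,b\}}$;*

*(b) formulas of depth three with the operators $K_a$ and $[\emptyset,\mathit{all},\{a\}]$.*

## 7 Conclusions

For tame formulas over finitely many names, reasoning about knowledge and change in SDSI is decidable exactly when the certificates open to arbitrary keys are recursive only in their last position. For a fixed format of that kind, the whole tame logic is decidable in exponential space. By comparison, a single containment question for $RT_0$ already needs exponential time.

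We have not given an axiomatization of the decidable logic. Nor have we treated statements such as "every key in $p$ knows $\varphi$", which Halpern and Shore [HS04] suggest for SDSI. They would require views for undesignated keys, and our saturation argument does not cover them.

## A Proofs

We recall each statement briefly before proving it. A key is *active* in a state if it occurs in a certificate of that state.

**Lemma 4.1.** *Saturation by a proper refinement of $P_s$ gives a state, adds no certificate of a designated key to the world, and preserves the atoms of $\Phi$.*

**Proof.** Let $w=w_s$. For $p\in\mathcal P$ and $\sigma\in\mathcal W$, put

$$F(p,\sigma)=\{x\in\mathbb K:[\![x.\sigma]\!]_w\subseteq[\![p]\!]_w\}.$$

In $P_s$, each designated key forms a class. The inactive undesignated keys, if there are any, form one class. Two active undesignated keys $x,x'$ are in the same class if

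- they belong to the same sets $F(p,\sigma)$, and
- for all $a\in A$ and $(n,\tau)\in\Delta^0$, the world contains $a:n\mapsto x.\tau$ iff it contains $a:n\mapsto x'.\tau$.

This partition is proper and has at most $B$ classes. Let $Q$ be a proper refinement of it.

Active keys lie in finite classes, so $w^Q$ is finite. By the second condition, $w^Q$ has no new certificate issued by a designated key. Saturation preserves inclusions, so $s^Q$ is a state. This proves (a), and also (b) for $\mathit{cert}$ atoms.

For the other atoms, we show that $[\![p]\!]_{w^Q}=[\![p]\!]_w$ for all $p\in\mathcal P$. Define an assignment $l^*$ by putting $z\in l^*(x,n)$ iff

$$x\in F(p,n\sigma)\text{ implies }z\in F(p,\sigma),\quad\text{for all }p\in\mathcal P\text{ and }n\sigma\in\mathcal W .$$

If $z\in l_w(x,n)$, then $[\![z.\sigma]\!]_w\subseteq[\![x.n\sigma]\!]_w$. Hence $l_w\subseteq l^*$ pointwise.

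Next, $[\![p]\!]_{l^*}=[\![p]\!]_w$ for $p\in\mathcal P$, by induction on $p$. Only the case $p=q.n$ needs an argument. Every $x\in[\![q]\!]_w$ is in $F(p,n)$, so $l^*(x,n)\subseteq F(p,\varepsilon)=[\![p]\!]_w$. The opposite inclusion follows from $l_w\subseteq l^*$.

Finally, $l^*$ is consistent with $w^Q$. For a listed certificate $a:n\mapsto q$ in $w$, we have

$$[\![q]\!]_{l^*}=[\![q]\!]_w\subseteq l_w(a,n)\subseteq l^*(a,n).$$

Now let $x':n\mapsto y'.\tau$ be a copy of a generic certificate $x:n\mapsto y.\tau$ in $w$, and let $z\in[\![y'.\tau]\!]_{l^*}$. Suppose that $x'\in F(p,n\sigma)$. Then $x\in F(p,n\sigma)$. The original certificate gives $y\in F(p,\tau\sigma)$, and so $y'\in F(p,\tau\sigma)$. Applying the definition of $l^*$ to each letter of $\tau$ in turn gives $z\in F(p,\sigma)$. Hence $z\in l^*(x',n)$.

Thus $l_w\subseteq l_{w^Q}\subseteq l^*$, and all three assignments agree on $\mathcal P$. ∎

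**Theorem 4.2.** *There is a proper refinement $P(\varphi,s)$ of $P_s$, with at most $B^{|\varphi|}$ classes, such that saturation by any proper refinement of it preserves the truth value of $\varphi$ at $s$.*

**Proof.** Each successor relation is a conjunction of inclusions between sets of certificates. Whether a certificate is covered by $R$ or $S$ depends only on its name and the class of its issuer. Therefore:

$$\text{if $t$ is an $M$-successor of $s$, and $s^Q,t^Q$ are states, then $t^Q$ is an $M$-successor of $s^Q$.}\tag{1}$$

We use induction on $\varphi$, for all states at once. For an atom, take $P_s$. For $\neg\psi$, take $P(\psi,s)$. For a conjunction, take the common refinement of the partitions for the conjuncts. For $\varphi=M\psi$ there are three cases. In each, $Q$ denotes a proper refinement of the partition chosen.

*Case 1: $M\psi$ fails at $s$.* Choose an $M$-successor $t$ at which $\psi$ fails, and take $P_s\wedge P(\psi,t)$. By induction, $\psi$ fails at $t^Q$. By (1), $M\psi$ fails at $s^Q$.

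*Case 2: $M\psi$ holds at $s$, and $M$ is a change operator.* Take $P_s$. Saturation removes nothing, and by Lemma 4.1(a) it adds nothing covered by $R$ to the world. So $s^Q$ is an $M$-successor of $s$. The successor relation is transitive, so $M\psi$ holds at $s^Q$.

*Case 3: $M\psi$ holds at $s$, and $M=D_G$.* The formula $\psi$ is a Boolean combination of *components*, each of which is an atom or begins with an operator. Let $\chi_1,\dots,\chi_j$ be the components whose leading operator keeps a member of $G$. By tameness, each begins with some $D_H$, where $H\subseteq G$. Take

$$P_s\wedge P(\chi_1,s)\wedge\dots\wedge P(\chi_j,s).$$

Let $t$ be a $D_G$-successor of $s^Q$. Form $t'$ from $t$ by replacing the view $t_a=s_a^Q$ with $s_a$, for each $a\in G$. We have $s_a\subseteq t_a\subseteq w_t$. By Lemma 4.1(a), the views $s_a$ and $t_a$ contain the same certificates issued by $a$. So $t'$ is a state. It is a $D_G$-successor of $s$, and hence $t'\models\psi$.

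The states $t$ and $t'$ agree on every component:

- They have the same world, so they agree on atoms.
- They have the same successors under any operator that keeps no member of $G$.
- Each $\chi_i$ depends only on the views of $G$. Using the induction hypothesis in the middle step, $t\models\chi_i$ iff $s^Q\models\chi_i$ iff $s\models\chi_i$ iff $t'\models\chi_i$.

Hence $t\models\psi$, and so $s^Q\models D_G\psi$.

In all three cases the partition has at most $B^{1+|\psi|}$ classes. ∎

**Proposition 4.3.** *If $(s,Q)$ and $(s',Q')$ are $\theta(\varphi)$-similar, then $s$ and $s'$ agree on $\varphi$.*

**Proof.** We use induction on $\varphi$, starting with atoms. Let $\pi$ send a key to its $Q$-class, and let $\bar w$ be the quotient of $w_s$. An assignment $\bar l$ on classes pulls back to the assignment $l(x,n)=\pi^{-1}\bar l(\pi x,n)$. For every expression $p$ whose keys are designated, every class $C$, and every word $\tau$, structural induction gives

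$$[\![p]\!]_l=\pi^{-1}[\![p]\!]_{\bar l},\qquad \bigcup_{y\in C}[\![y.\tau]\!]_l=\pi^{-1}[\![C.\tau]\!]_{\bar l}.$$

Since $w_s$ is saturated, each stage in the computation of $l_{w_s}$ is therefore the pullback of the same stage for $l_{\bar w}$. So $[\![p]\!]_{w_s}$ is a union of classes, and the quotient determines which classes these are. Containments and $\mathit{cert}$ atoms thus agree at $s$ and $s'$. Counting atoms agree because $\theta(\varphi)\ge T$.

The Boolean cases are immediate. For $\varphi=M\psi$, it suffices by symmetry to suppose that $\psi$ fails at an $M$-successor $t$ of $s$, and to find such a successor of $s'$.

Put $Q_1=Q\wedge P(\psi,t)$ and $t_1=t^{Q_1}$. The pair $(t_1,Q_1)$ is uniform, and $\psi$ fails at $t_1$ by Theorem 4.2. Since $s^{Q_1}=s$, statement (1) shows that $t_1$ is an $M$-successor of $s$.

The partition $Q_1$ splits each class $C$ of $Q$ into at most $B^{|\psi|}$ parts. We split the corresponding class $C'$ of $Q'$ to match.

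- If $|C|=|C'|$, use parts of the same sizes.
- Otherwise both classes are finite, with at least $\theta(\varphi)\ge B^{|\psi|}\theta(\psi)$ elements. A largest part of $C$ has at least $\theta(\psi)$ elements. Match every other part $E$ with a part of size $\min(|E|,\theta(\psi))$. Match the largest part with the rest of $C'$, which has at least $\theta(\psi)$ elements.

This gives a proper partition $Q_1'$. Let $t_1'$ be saturated by $Q_1'$ and have the same quotient as $t_1$. It is finite, because the active keys of $t_1$ lie in finite classes and these correspond to finite classes.

The states $s$ and $s'$ also have the same quotient under $Q_1$ and $Q_1'$. The inclusions that define states and successors can be read off from the quotients. So $t_1'$ is a state and an $M$-successor of $s'$. The pairs $(t_1,Q_1)$ and $(t_1',Q_1')$ are $\theta(\psi)$-similar, so $\psi$ fails at $t_1'$. ∎

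**Theorem 4.4.** *(a) Over infinitely many keys, a counterexample to $M\psi$ needs at most $\theta(M\psi)$ new keys. (b) Finite key sets with at least $\theta(\Phi)$ new keys agree on $\Phi$.*

**Proof.** Let $Q$ have the new keys as one class $C$, and all other keys as singletons. Then $(s,Q)$ is uniform. Part (b) is now an instance of Proposition 4.3.

For (a), construct $(t_1,Q_1)$ as in the preceding proof. Shrink each finite part $E$ of $C$ to size $\min(|E|,\theta(\psi))$, moving the surplus keys into the infinite part. Let $t_2$ be saturated by this new partition and have the same quotient as $t_1$.

No key of $C$ occurs in $s$, so the quotient of $s$ is unchanged, and $t_2$ is an $M$-successor of $s$. By Proposition 4.3, $\psi$ fails at $t_2$. The new keys that occur in $t_2$ lie in the finite parts of $C$. These contain at most $B^{|\psi|}\theta(\psi)\le\theta(M\psi)$ keys. ∎

**Proposition 4.6.** *For every format, validity with the operators $K_a$ and $K_b$ is $\mathrm{AEXP_{pol}}$-hard.*

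**Proof.** Kozen [Koz80] showed that the first-order theory of finite Boolean algebras is complete for alternating time $2^{O(n)}$ with $n$ alternations. By padding, it is $\mathrm{AEXP_{pol}}$-hard under polynomial-time reductions. The finite Boolean algebras are the power sets of finite sets, and their operations are definable from inclusion. So the theory of the finite subsets of $\mathbb K$ under inclusion is also $\mathrm{AEXP_{pol}}$-hard.

Take a prenex sentence in the language of inclusion, with variables $X_1,\dots,X_m$ quantified in that order. Let $L=\emptyset$, and choose names $n_1,\dots,n_m$ that do not occur in $\Delta$. The only certificates for these names are key bindings. Let $c_i$ be $a$ for even $i$ and $b$ for odd $i$. The two principals take turns copying the sets chosen so far and choosing one more. For $1\le i\le m$, put

$$\gamma_i=\bigwedge_{j<i}c_i.n_j\doteq c_{i-1}.n_j\ \wedge\ \bigwedge_{j>i}\mathit{empty}(c_i.n_j).$$

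Let $\psi_m$ be the matrix of the sentence, with $X_j\subseteq X_k$ replaced by $c_m.n_k\mapsto c_m.n_j$. Let

$$\psi_{i-1}=\begin{cases}K_{c_{i-1}}(\gamma_i\Rightarrow\psi_i)&\text{if $X_i$ is universally quantified,}\\ \neg K_{c_{i-1}}\neg(\gamma_i\wedge\psi_i)&\text{otherwise.}\end{cases}$$

Say that a state *codes* $(X_1,\dots,X_i)$ if

- $c_i.n_j$ denotes $X_j$ for $j\le i$ and is empty for $j>i$, and
- $c_{i+1}.n_j$ denotes $X_j$ for $j<i$ and is empty for $j\ge i$.

Suppose that $s$ codes $(X_1,\dots,X_{i-1})$. A $K_{c_{i-1}}$-successor leaves the bindings of $c_{i-1}$ unchanged. If it satisfies $\gamma_i$, it therefore codes $(X_1,\dots,X_i)$ for some finite $X_i$. Every finite $X_i$ arises in this way, by adding the missing bindings of $c_i$ to the world and to the view of $c_i$.

By downward induction, $\psi_i$ holds at a state coding $(X_1,\dots,X_i)$ iff the rest of the sentence is true of those sets. Let $\gamma_0$ say that all $a.n_j$ and $b.n_j$ are empty. The sentence is true iff the tame formula $\gamma_0\Rightarrow\psi_0$ is valid. ∎

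**Theorem 4.7.** *In a fixed ranked system, a fixed tame formula defines a Boolean combination of NP sets, and can define a coNP-complete set.*

**Proof.** Call $M\psi$ *basic* if $M$ is a change operator, or if $M=D_G$ and no component of $\psi$ begins with an operator that keeps a member of $G$.

Suppose that a component $\chi$ of $\psi$ begins with $D_H$, where $H\subseteq G$. Then $\chi$ has the same value at a state as at all its $D_G$-successors. So $D_G\psi$ is equivalent to

$$(\chi\wedge D_G\psi[\mathit{true}/\chi])\vee(\neg\chi\wedge D_G\psi[\mathit{false}/\chi]).$$

Repeating this step turns a tame formula into a Boolean combination of atoms and tame basic formulas. Atoms can be evaluated in polynomial time.

Let $\varphi$ be tame and basic. We claim that $\varphi$ fails at $s$ iff it fails at $s^Q$ for some proper $Q$ that refines $P_s$ and has at most $B^{|\varphi|}$ classes. The forward direction is Theorem 4.2. Conversely, if $\varphi$ holds at $s$, then Cases 2 and 3 of that proof choose the partition $P_s$ itself. So $\varphi$ holds at every such $s^Q$.

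We may put all inactive undesignated keys in one class, since this does not change $s^Q$. An NP machine can then guess $Q$, check that it refines $P_s$, and compute the quotient and the class sizes of $(s^Q,Q)$. There are only finitely many $\theta(\varphi)$-similarity types with at most $B^{|\varphi|}$ classes. By Proposition 4.3, a finite table gives the value of $\varphi$ at $s^Q$. So the set of states at which $\varphi$ fails is in NP.

For hardness, let $\Delta=\emptyset$ and $L=\{a:m\mapsto b.n_i\mid i=1,2,3\}$. Given a graph whose vertices are undesignated keys, let the world consist of

- the certificates in $L$,
- a binding $a:v\mapsto x$ for each vertex $x$, and
- a binding $x:e\mapsto y$ for each edge $(x,y)$.

Let $a$ hold all these certificates and $b$ none. Consider

$$K_a\neg\Bigl(a.m\mapsto a.v\ \wedge\ \bigwedge_{i=1}^3\mathit{empty}(b.n_i.e\cap b.n_i)\Bigr).$$

At a successor where the conjunction holds, the sets $b.n_i$ cover the vertices and none contains an edge. Conversely, a 3-coloring gives such a successor, by adding bindings of $b$. So the formula holds iff the graph is not 3-colorable. It is basic, so it defines a set in coNP. ∎

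**Theorem 5.1.** *For every unranked format, validity of formulas without knowledge operators is not recursively enumerable.*

**Proof.** *Step 1: a permanent containment.* Form a graph on the names, with an edge from $n$ to $m$ for each occurrence of $m$ in the word $\tau$ of a pattern $(n,\tau)$. Call the edge *strict* if the occurrence is not the last letter of $\tau$. If no cycle contained a strict edge, then the greatest number of strict edges on a path from $n$ would be a rank function.

Hence there are names $n=n_0,n_1,\dots,n_c=n$ and patterns $(n_{i-1},\alpha_in_i\beta_i)$, for $1\le i\le c$, such that the word $u=\beta_c\cdots\beta_1$ is nonempty.

Given keys $x$ and $y$, define a set $\Gamma(x,y)$ of certificates as follows. Put $g_0=y$ and $g_c=x$, and take fresh keys $g_1,\dots,g_{c-1}$. For each $i$, include a path of key bindings spelling $\alpha_i$ from a key $h_i$ to $g_i$. All keys on this path other than $g_i$ are fresh, and $h_i=g_i$ if $\alpha_i$ is empty. Include also the generic certificate

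$$g_{i-1}:n_{i-1}\mapsto h_i.\alpha_in_i\beta_i .$$

In every world containing $\Gamma(x,y)$, we have $[\![g_{i-1}.n_{i-1}]\!]\supseteq[\![g_i.n_i\beta_i]\!]$ for each $i$. It follows that $[\![y.n]\!]\supseteq[\![x.nu]\!]$.

*Step 2: set variables.* Let $A=\{a\}$ and $L=\emptyset$. Let $N$ consist of the names in $\Delta$ and a sufficiently large finite set $N'$ of further names. We use capital letters for the latter, and abbreviate $a.X$ to $X$.

The *core* of a world is its set of certificates for the names in $\Delta$. The values of those names depend only on the core. The values of the names in $N'$ are given by key bindings.

For $\mathcal X\subseteq N'$, let $\forall_{\mathcal X}$ be the operator

$$[\ \{a\}\times(N'\setminus\mathcal X),\ \ \mathit{all}\setminus(\{a\}\times\mathcal X),\ \ \emptyset\ ].$$

A successor gives arbitrary finite values to the names of $a$ in $\mathcal X$, and preserves the other names of $a$ in $N'$. Its core may be any extension of the present core, including the present core itself.

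Write $x\prec y$ if $[\![y.n]\!]\supseteq[\![x.nu]\!]$ in every world whose core extends the present one. This relation can only grow when the core grows. If $X$ and $Y$ denote $\{x\}$ and $\{y\}$, it is expressed by

$$\mathit{Before}(X,Y)=\forall_\emptyset(Y.n\mapsto X.nu).$$

*Step 3: order and size.* Reserve two names $X$ and $Y$. Let $\mathit{Ord}(U,V,I,F)$ be the conjunction of the following formulas.

1. $\forall_{\{X,Y\}}(\delta\Rightarrow\delta')$, where $\delta$ says that $X$ and $Y$ are one-element subsets of $U$, and $\delta'$ is
$$X.n\mapsto I\ \wedge\ \bigl(X\doteq Y\vee\mathit{Before}(X,Y)\vee\mathit{Before}(Y,X)\bigr).$$
2. $V\mapsto I\ \wedge\ \forall_{\{X\}}\bigl((X\mapsto I\wedge X\mapsto(X.u\cap V))\Rightarrow|X\cap F|\ge1\bigr)$.
3. $\mathit{empty}(U.n\cap F)$.

Its truth depends only on the core and on the four sets. We prove two claims about it.

*Claim 1: if $\mathit{Ord}(U,V,I,F)$ holds, then $\prec$ is a strict linear order on $U$, and $|U|<|V|$.*

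In formula 2, leave the core unchanged and let $X$ be the set of keys reachable from $I$ by $u$-steps that end in $V$. This shows that $[\![I.u^j]\!]$ meets $F$ for some $j<|V|$.

Suppose that there were a chain $x_0\prec\dots\prec x_j$ in $U$, with repetitions allowed. Formula 1 gives $[\![x_0.n]\!]\supseteq I$, and so $[\![x_j.n]\!]\supseteq[\![I.u^j]\!]$. This contradicts formula 3. In particular, $\prec$ has no cycle in $U$. By formula 1, any two distinct elements of $U$ are comparable. So $\prec$ is a strict linear order on $U$, and $|U|\le j<|V|$.

*Claim 2: if $U$ and $V$ are disjoint finite sets with $|U|<|V|$, then $\mathit{Ord}(U,V,I,F)$ holds for some core and some $I$ and $F$.*

Write $U=\{x_1,\dots,x_e\}$ and $V=\{z_0,\dots,z_f\}$, where $e\le f$. Take $I=\{z_0\}$ and $F=\{z_f\}$. Let the core consist of

- a path of key bindings spelling $u$ from $z_i$ to $z_{i+1}$, for each $i<f$;
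- the bindings $x_j:n\mapsto z_0$;
- the sets $\Gamma(x_i,x_j)$, for $i<j$.

All intermediate keys are fresh and distinct. Formulas 1 and 2 hold because these certificates persist in every extension.

For formula 3, we exhibit a consistent assignment. Give each key on a path the value specified by its binding, and put $l(x_j,n)=\{z_0,\dots,z_{j-1}\}$. In each copy of $\Gamma$, for $k=c,\dots,2$, let $l(g_{k-1},n_{k-1})$ be the set reached from $l(g_k,n_k)$ by following $\beta_k$ along the path through $V$. Let all other values be empty.

The only remaining requirement of $\Gamma(x_i,x_j)$ is that $l(x_j,n)\supseteq\{z_1,\dots,z_i\}$, which holds. So $[\![U.n]\!]\subseteq\{z_0,\dots,z_{e-1}\}$, and this set misses $z_f$.

*Step 4: finite linear orders.* Consider monadic second-order logic over finite linear orders. As usual, elements are represented by singletons. The atomic statements are inclusion, being a singleton, the order on singletons, and one more: "$X_i$ and $X_j$ are disjoint and $|X_i|<|X_j|$".

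We translate this logic into ours, using a separate name for each variable. Inclusion and singletons are expressed directly, and order is expressed by $\mathit{Before}$. With $R=\{(a,X_i),(a,X_j)\}$, the two claims show that the last atomic statement is expressed by

$$\mathit{empty}(X_i\cap X_j)\wedge\neg[R,R,\emptyset]\neg\mathit{Ord}(X_i,X_j,I,F).$$

Writing $\psi^*$ for the translation of $\psi$, we translate $\forall X_i\,\psi$ as

$$\forall_{\{X_i\}}\bigl((\mathit{Ord}(U,V,I,F)\wedge U\mapsto X_i)\Rightarrow\psi^*\bigr).$$

Suppose that a state satisfies $\mathit{Ord}(U,V,I,F)$. A $\forall_{\{X_i\}}$-successor that also satisfies it has the same set $U$. Its strict linear order on $U$ includes the old one, and so equals it. Moreover, every subset of $U$ is the value of $X_i$ in such a successor, since the core may be left unchanged. By induction, $\psi^*$ holds at the state iff $\psi$ holds in $(U,\prec)$.

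By Claim 2, orders of every finite size occur. So a sentence $\psi$ has no finite model iff $\mathit{Ord}(U,V,I,F)\Rightarrow\neg\psi^*$ is valid.

*Step 5: arithmetic.* The rest is a known argument; compare [KR03]. Identify a finite order with an initial segment of $\mathbb N$. Two sets can be compared in size by comparing their two differences, which are disjoint. We can then define the following.

- $x+y=z$ iff $y\le z$ and the intervals $[0,x)$ and $[y,z)$ have the same size.
- A positive $x$ divides $z$ iff $z$ lies in every set that contains $0$ and is closed under adding $x$ within the segment.
- For positive $x$, the number $x^2+x$ is the least positive common multiple of $x$ and $x+1$.
- Products are determined by $(x+y)^2=x^2+2xy+y^2$.

These definitions give only correct values, and they give each correct value once the segment is long enough. So from a Diophantine equation we can compute a sentence that has a finite model iff the equation has a solution in $\mathbb N$. The unsolvable equations are not recursively enumerable [Mat70]. ∎

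**Theorem 6.1.** *With key bindings alone, validity is not recursively enumerable if $K_a$ may be applied to (a) distributed knowledge or (b) change with recall.*

**Proof.** Gurevich [Gur66] showed that it is undecidable whether an implication $\bigwedge_i\sigma_i=\tau_i\Rightarrow\sigma=\tau$, between equations of nonempty words, holds in all finite semigroups. The implications that fail are recursively enumerable, so those that hold are not. Every finite semigroup embeds in the semigroup of binary relations on a finite set, so it suffices to consider such relations.

Let $\Sigma$ be the alphabet of the words, and let $N=\Sigma\cup\{\mathtt d,\mathtt y,\mathtt z\}$. Put

$$\alpha=\bigwedge_{n\in N}\mathit{empty}(b.n)\ \wedge\ \mathit{empty}(a.\mathtt y)\wedge\mathit{empty}(a.\mathtt z)\ \wedge\bigwedge_{n\in\Sigma}a.\mathtt d\mapsto a.\mathtt d.n .$$

Suppose that $s\models\alpha$, and let $U$ be the value of $a.\mathtt d$. For $n\in\Sigma$, let

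$$E_n=\{(x,x')\mid x\in U\text{ and }(x:n\mapsto x')\in s_a\}.$$

Then $E_n\subseteq U\times U$. Define $E_\sigma$ for words by composition. Up to isomorphism, every family of relations on a finite set arises from such a state.

For $c\in\{a,b\}$, let $\mathit{meet}_c(\sigma)$ be $|c.\mathtt y.\sigma\cap c.\mathtt z|\ge1$. For part (a), define

$$\gamma=b.\mathtt d\doteq a.\mathtt d\ \wedge\ a.\mathtt d\mapsto b.\mathtt y\ \wedge\bigwedge_{n\in\Sigma}\neg K_b(|b.\mathtt d.n|\ge1),$$

$$\mathit{test}(\sigma)=D_{\{a,b\}}\,\mathit{meet}_b(\sigma).$$

For part (b), let $\gamma$ be $a.\mathtt d\mapsto b.\mathtt y$, and define

$$\mathit{test}(\sigma)=[\emptyset,\mathit{all},\{a\}]\bigl((a.\mathtt y\mapsto b.\mathtt y\wedge a.\mathtt z\mapsto b.\mathtt z)\Rightarrow K_a\,\mathit{meet}_a(\sigma)\bigr).$$

Let $t$ be a $K_a$-successor of $s$ that satisfies $\gamma$. Let $Y$ and $Z$ be the values of $b.\mathtt y$ and $b.\mathtt z$ at $t$, so that $Y\subseteq U$. We claim that, in both parts,

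$$t\models\mathit{test}(\sigma)\quad\text{iff}\quad E_\sigma\cap(Y\times Z)\ne\emptyset.\tag{2}$$

Note first that $D_G(|p|\ge1)$ holds iff $p$ is nonempty in the union of the views of $G$. Indeed, that union is the least world of any $D_G$-successor.

In part (a), $\gamma$ therefore implies that $b$ holds no certificate for a name in $\Sigma$ issued by a key in $U$. So the paths over $\Sigma$ that start from $Y$ in the world $t_a\cup t_b$ are exactly the paths of the relations $E_n$. This proves (2).

In part (b), consider a successor of $t$ that satisfies the antecedent of the test. There $a$ still holds $s_a$, and also holds its own bindings of $\mathtt y$ to all of $Y$ and of $\mathtt z$ to all of $Z$. So the test succeeds if $E_\sigma$ meets $Y\times Z$. For the converse, take the successor that adds exactly those bindings. In the resulting view of $a$, the expression $a.\mathtt y.\sigma\cap a.\mathtt z$ denotes the set of $E_\sigma$-successors of $Y$ that lie in $Z$. This proves (2).

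Every pair $Y,Z\subseteq U$ arises from some such $t$. To obtain it, add to $s$ bindings by $b$ of $\mathtt d,\mathtt y,\mathtt z$ to $U,Y,Z$, and let the view of $b$ consist of these alone. This is a state because $b$ had issued nothing in $s$.

Taking $Y$ and $Z$ to be singletons, we see from (2) that

$$\mathit{Eq}(\sigma,\tau)=K_a\bigl(\gamma\Rightarrow(\mathit{test}(\sigma)\Leftrightarrow\mathit{test}(\tau))\bigr)$$

holds at $s$ iff $E_\sigma=E_\tau$. Hence $\alpha\wedge\bigwedge_i\mathit{Eq}(\sigma_i,\tau_i)\Rightarrow\mathit{Eq}(\sigma,\tau)$ is valid iff the given implication holds in all finite semigroups. ∎
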